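\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\cL}{\mathcal{L}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}

\title{SGD for Structured Nonconvex Functions:\\ Short Proofs by Comparison with Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gower, Sebbouh and Loizou showed that Stochastic Gradient Descent (SGD) approaches the global minimum of a smooth quasar-convex function under the Expected Residual condition. We give a shorter proof. Expanding a potential around the full gradient step shows in one line how much worse a stochastic step can be than a deterministic one. What remains is a one-line estimate for gradient descent, and the second moment of the stochastic gradient never appears. The same comparison gives their two theorems for Polyak--\L{}ojasiewicz functions. In their theorem on the stochastic Polyak step-size, one line replaces a counting argument and covers every sampling vector. The hypotheses and constants are unchanged, except that two special cases need corrections: one lacks a factor $1/\zeta$, as we show by example, and one needs its denominator to be positive.
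\end{abstract}

\section{INTRODUCTION}

The problem studied here is the minimization of an average of differentiable functions,
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\; f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Its solution set $\mathcal X^*$ is taken to be nonempty. We fix $x^*\in\mathcal X^*$ and write $\Delta(x):=f(x)-f(x^*)$.

For a general smooth $f$, SGD can only be expected to find a nearly stationary point. \citet{gsl}, henceforth GSL, bounded the optimality gap $\Delta$ itself for two classes of nonconvex functions, with no uniform bound on the gradient noise. Their central result is Theorem~4.1, on quasar-convex functions. They also call their Theorem~4.4, on the stochastic Polyak step-size, a main theorem. We prove both from the definitions, along with the two other convergence theorems of their main text.

\subsection{Background and Main Contributions}

\textbf{Quasar-convex functions.} The classical analysis of SGD telescopes the squared distance to a minimizer \citep{nemirovski}. \citet{hardt} applied it to quasar-convex functions with bounded variance, and \citet{sk} to star-convex functions with a variance that grows with $\Delta$. \citet{handbook} collect simple proofs for convex and Polyak--\L{}ojasiewicz functions. The usual argument expands around the current iterate, so it has to bound the second moment of the stochastic gradient. GSL do this through their Lemmas~A.2, 3.2 and~C.1.

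\noindent\textit{Contributions.} We expand around the full gradient step (Lemma~\ref{lem:compare}). This removes both second-moment bounds and the bias--variance identity behind them. The lemma holds for every smooth potential, so a change of potential also gives, in a few lines, the better dependence on $\zeta$ that \citet{jin} obtained under bounded variance.

The device has precedents. For the squared distance, separating the mean step from the noise appears for example in \citet{stich}, and general smooth potentials go back to \citet{pt}. For GSL's Theorem~4.1 our saving is therefore modest. The route is shorter, but it uses the same potential and the same elementary inequalities, and we do not claim a new principle.

\medskip\noindent\textbf{Stochastic Polyak step-size.} This rule was analyzed by \citet{loizou}, and recast as online SGD by \citet{gdr}. The rate of GSL involves a constant $\cL_{\max}$ that depends on the sampling. They obtain it by double counting over minibatches, for sampling vectors that come from random sets.

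\noindent\textit{Contributions.} We write $1/\cL_{\max}$ as $\min_i\E{v_i/L_v}$. The double count then becomes linearity of expectation, and the restriction to random sets disappears.

\medskip\noindent\textbf{PL condition.} GSL treat a constant step-size and a switching rule modelled on \citet{gower19}. The decreasing phase is analyzed with weights $k^2$, as in \citet{karimi}.

\noindent\textit{Contributions.} Both theorems follow from Lemma~\ref{lem:compare} with the potential $\Delta$, with no second stochastic computation. We keep the weights $k^2$ and handle the switching rule by one induction.

\subsection{SGD and Arbitrary Sampling}

A \emph{sampling vector} is a random $v\in\R^n_+$ with $\E{v_i}=1$ for all $i$. Put $f_v:=\frac1n\sum_i v_if_i$ and $g(x):=\nabla f_v(x)$, so that $\E{g(x)}=\nabla f(x)$. In \emph{$b$-minibatch sampling}, $v=\frac nb\sum_{i\in B}e_i$ for a uniformly random set $B$ of size $b$. Starting from a fixed $x^0$, SGD draws an independent copy of $v$ at each step and sets
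\begin{equation}\label{eq:sgd}
x^{k+1}=x^k-\gamma_k\,g(x^k).
\end{equation}
We write $r_0:=\norm{x^0-x^*}^2$. Like GSL, we assume that $\sigma^2:=\sup_{z\in\mathcal X^*}\E{\norm{g(z)}^2}$ is finite.

\section{CLASSES OF STRUCTURED NONCONVEX FUNCTIONS}

\begin{definition}[Quasar-convex]
For $\zeta\in(0,1]$, a function $h$ is $\zeta$-quasar-convex with respect to $x^*$ if
\begin{equation}\label{eq:qc}
\ip{\nabla h(x),x-x^*}\ge\zeta\,(h(x)-h(x^*))\qquad\text{for all }x.
\end{equation}
\end{definition}

\begin{definition}[Polyak--\L{}ojasiewicz]
For $\mu>0$, we write $f\in PL(\mu)$ if $\norm{\nabla f(x)}^2\ge2\mu\Delta(x)$ for all $x$.
\end{definition}

\begin{definition}[Smooth]
For $M>0$, a differentiable function $h$ is $M$-smooth if
\begin{equation}\label{eq:smooth}
h(z)\le h(x)+\ip{\nabla h(x),z-x}+\tfrac M2\norm{z-x}^2\qquad\text{for all }x,z.
\end{equation}
\end{definition}

If $x^*$ minimizes such an $h$, then taking $z=x-\nabla h(x)/M$ and using $h(z)\ge h(x^*)$ gives the standard inequality
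\begin{equation}\label{eq:ws}
\norm{\nabla h(x)}^2\le2M\,(h(x)-h(x^*)).
\end{equation}

We say that \emph{interpolation} holds if the $f_i$ have a common minimizer. Every point of $\mathcal X^*$ then minimizes every $f_i$.

\section{EXPECTED RESIDUAL (ER)}

Let $\xi(x):=g(x)-\nabla f(x)$ be the noise. It has mean zero, and $\E{\norm{\xi(x^*)}^2}\le\sigma^2$ because $\nabla f(x^*)=0$. In this notation the condition used by GSL, which comes from \citet{grb}, reads as follows.

\begin{assumption}[Expected residual]
For $\rho\ge0$, we write $g\in ER(\rho)$ if
\[
\E{\norm{\xi(x)-\xi(x^*)}^2}\le2\rho\,\Delta(x)\qquad\text{for all }x.
\]
\end{assumption}

We use it only through the next lemma, which compares a step of SGD with a step of gradient descent from the same point.

\begin{lemma}\label{lem:compare}
Let $g\in ER(\rho)$ and let $\Phi\ge0$ be $M$-smooth. For all $x\in\R^d$ and $\gamma>0$,
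\[
\E{\Phi(x-\gamma g(x))}\le\Phi(x-\gamma\nabla f(x))+M\gamma^2\left(2\rho\,\Delta(x)+\sigma^2\right).
\]
\end{lemma}

\section{CONVERGENCE ANALYSIS}

All proofs are in Appendix~\ref{app}. The main bound \eqref{eq:main} needs only \eqref{eq:ws} and the two short Sections~\ref{app:compare} and~\ref{app:main}.

\subsection{Quasar Convex Functions}
\subsubsection{Constant and Decreasing Step-sizes}

\begin{theorem}[GSL, Theorem 4.1]\label{thm:main}
Let $f$ be $L$-smooth and $\zeta$-quasar-convex with respect to $x^*$, and let $g\in ER(\rho)$. Put $K:=2\rho+L$. If $0<\gamma_t<\zeta/K$ for all $t$, then for every $k\ge1$,
\begin{equation}\label{eq:main}
\min_{0\le t<k}\E{\Delta(x^t)}\le\frac{r_0/2+\sigma^2\sum_{t=0}^{k-1}\gamma_t^2}{\sum_{t=0}^{k-1}\gamma_t(\zeta-\gamma_tK)}.
\end{equation}
In particular, the following hold, where $0<\gamma<\zeta/K$.
\begin{enumerate}
\item If $\gamma_t=\zeta/(2K)$ for all $t$, then
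\[
\min_{0\le t<k}\E{\Delta(x^t)}\le\frac{2Kr_0}{\zeta^2k}+\frac{\sigma^2}{K}.
\]
\item If $\gamma_t=\gamma/\sqrt T$ for $0\le t<T$, then
\[
\min_{0\le t<T}\E{\Delta(x^t)}\le\frac{r_0+2\gamma^2\sigma^2}{\zeta\gamma\sqrt T}.
\]
\item If $\gamma_t=\gamma/\sqrt{t+1}$ for all $t$, then, whenever the denominator is positive,
\[
\min_{0\le t<k}\E{\Delta(x^t)}\le\frac1{4\gamma}\cdot\frac{r_0+2\gamma^2\sigma^2(1+\log k)}{\zeta(\sqrt k-1)-\frac{\gamma K}{2}(1+\log k)}=O\!\left(\frac{\log k}{\sqrt k}\right).
\]
\end{enumerate}
\end{theorem}

The bound \eqref{eq:main} and item~1 are exactly those of GSL. They print item~2 without $\zeta$ in the denominator. The two versions agree for $\zeta=1$, and Section~\ref{sec:examples} shows that the printed one is false in general. The positivity condition in item~3 is not stated by GSL. It is needed, since the denominator is negative at $k=1$.

A different potential allows step-sizes up to $1/L$ when $\rho$ is small.

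\begin{proposition}\label{prop:large}
Let $f$ and $g$ be as in Theorem~\ref{thm:main}. If $\gamma_t=\gamma>0$ with $\gamma L\le1$ and $8\rho\gamma\le\zeta$, then
\[
\min_{0\le t<k}\E{\Delta(x^t)}\le\frac{2r_0}{\zeta\gamma k}+\frac{4\gamma\sigma^2}{\zeta}.
\]
\end{proposition}

With the largest such $\gamma$, the first term is $\frac{2r_0}{k}\max\{L/\zeta,\,8\rho/\zeta^2\}$. Thus $L/\zeta$ replaces the $L/\zeta^2$ of item~1, as in \citet[Theorem~3.3]{jin} for bounded variance.

\subsubsection{Stochastic Polyak Step-size (SPS)}

Suppose that interpolation holds and that each $f_i$ is $L_i$-smooth. Then $x^*$ minimizes $f_v$, and we put $\Delta_v(x):=f_v(x)-f_v(x^*)$. With the convention $0/0=0$, the SPS rule with parameter $c>0$ is
\begin{equation}\label{eq:sps}
\gamma_k=\frac{\Delta_v(x^k)}{c\norm{\nabla f_v(x^k)}^2},
\end{equation}
where $v$ is the sample used at step $k$.

Let $L_v>0$ be a smoothness constant of $f_v$, chosen so that each $v_i/L_v$ is integrable. One such choice is $L_v=\frac1n\sum_iv_iL_i$ (and $L_v=1$ if $v=0$), for which $v_i/L_v\le n/L_i$.

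\begin{lemma}[cf.\ GSL, Lemma 4.3]\label{lem:sps}
In this setting, for any sampling vector, the constant $\cL_{\max}:=1/\min_i\E{v_i/L_v}$ is positive and finite, and
\begin{equation}\label{eq:lmax}
\E{\frac{\Delta_v(x)^2}{\norm{\nabla f_v(x)}^2}}\ge\frac{\Delta(x)}{2\cL_{\max}}\qquad\text{for all }x.
\end{equation}
For $b$-minibatch sampling, with $L_B$ the smoothness constant of $\frac1b\sum_{i\in B}f_i$, it equals
\[
\cL_{\max}=\max_i\frac{\binom{n-1}{b-1}}{\sum_{B\ni i}L_B^{-1}}.
\]
\end{lemma}

\begin{theorem}[GSL, Theorem 4.4]\label{thm:sps}
Suppose in addition that each $f_i$ is $\zeta$-quasar-convex with respect to $x^*$. Let $\cL_{\max}$ be the constant above, or any other positive constant satisfying \eqref{eq:lmax}. With the step-sizes \eqref{eq:sps} and $c>1/(2\zeta)$,
\[
\min_{0\le t<k}\E{\Delta(x^t)}\le\frac{2c^2}{2c\zeta-1}\cdot\frac{\cL_{\max}\,r_0}{k}.
\]
\end{theorem}

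\subsection{PL Condition}

Here $f$ is $L$-smooth, $f\in PL(\mu)$ and $g\in ER(\rho)$. Put
\[
\bar\gamma:=\frac{\mu}{L(\mu+2\rho)},\qquad k^*:=\frac{2}{\mu\bar\gamma}=\frac{2L}{\mu}\left(1+\frac{2\rho}{\mu}\right).
\]

\begin{theorem}[GSL, Theorem 4.6]\label{thm:pl}
If $\gamma_k=\gamma\in(0,\bar\gamma]$ for all $k$, then
\[
\E{\Delta(x^k)}\le(1-\gamma\mu)^k\Delta(x^0)+\frac{L\gamma\sigma^2}{\mu}.
\]
For $\epsilon>0$ and $\gamma=\min\{\bar\gamma,\mu\epsilon/(2L\sigma^2)\}$, this is at most $\epsilon$ once $k\ge\frac1{\gamma\mu}\log\frac{2\Delta(x^0)}{\epsilon}$.
\end{theorem}

\begin{theorem}[GSL, Theorem 4.8]\label{thm:switch}
Let $\gamma_k=\bar\gamma$ for $k\le\lceil k^*\rceil$ and $\gamma_k=\frac{2k+1}{\mu(k+1)^2}$ afterwards. Then for every $k\ge1$,
\[
\E{\Delta(x^k)}\le\frac{4L\sigma^2}{\mu^2k}+\frac{(k^*)^2}{e^2k^2}\,\Delta(x^0).
\]
\end{theorem}

\section{EXAMPLES}\label{sec:examples}

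\paragraph{Lemma~\ref{lem:compare} can be an equality.}
On $\R$, sample uniformly one of $f_1(x)=x^2+x$ and $f_2(x)=-x$. Then $f(x)=x^2/2$ and $\xi(x)=\pm(x+1)$, so $\rho=\sigma=1$. For $\Phi=f$, $M=1$ and $x=1$, both sides of the lemma equal $(1-\gamma)^2/2+2\gamma^2$.

\paragraph{The factor $1/\zeta$ in item 2 is necessary.}
Let $m\ge1$ be an integer, let $\zeta=1/m$, and define on $\R$
\[
f(x)=\begin{cases}x^2/2,&|x|\le1,\\ m\left(|x|^{1/m}-1\right)+\frac12,&|x|>1.\end{cases}
\]
The derivative $f'$ is $1$-Lipschitz, so $L=1$. The product $xf'(x)$ equals $x^2$ on the first piece and $|x|^{1/m}$ on the second, and in both cases it is at least $f(x)/m$. Hence $f$ is $\zeta$-quasar-convex with respect to $x^*=0$. Use exact gradients, so that $\rho=\sigma=0$, and set
\[
a=2^m,\qquad x^0=2a,\qquad\gamma=\frac1{2m}<\frac\zeta K,\qquad T=m^2a^4.
\]
On $[a,\infty)$ we have $0<f'\le2/a$. A step from this interval therefore moves left by at most $\frac{\gamma}{\sqrt T}\cdot\frac2a=\frac aT$. By induction $x^t\ge2a-ta/T\ge a$ for $t\le T$, and so
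\[
\min_{0\le t<T}\Delta(x^t)\ge f(a)=\frac1\zeta+\frac12,
\qquad\text{whereas}\qquad
\frac{r_0+2\gamma^2\sigma^2}{\gamma\sqrt T}=\frac{4a^2}{a^2/2}=8.
\]
Inequality~(17) of GSL thus fails for every $m\ge8$. The corrected bound is $8/\zeta$, which this example attains up to a factor of $8$.

\section{CONCLUSION}

Under the Expected Residual condition, one inequality turns a one-step estimate for gradient descent into a one-step estimate for SGD. The squared distance as potential gives the quasar-convex theorem of GSL, the optimality gap gives their PL theorems, and a combination of the two improves the dependence on $\zeta$. For the Polyak step-size, the sampling enters only through the $n$ numbers $\E{v_i/L_v}$.

\appendix
\section*{Supplementary Material}
\section{Proofs of the Convergence Results}\label{app}

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

Let $y=x-\gamma\nabla f(x)$, so that $x-\gamma g(x)=y-\gamma\xi(x)$. Smoothness at $y$ and $\frac12\norm{a+b}^2\le\norm a^2+\norm b^2$ give
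\[
\Phi(y-\gamma\xi(x))\le\Phi(y)-\gamma\ip{\nabla\Phi(y),\xi(x)}+M\gamma^2\left(\norm{\xi(x)-\xi(x^*)}^2+\norm{\xi(x^*)}^2\right).
\]
The inner product has mean zero, and the two squares have means at most $2\rho\Delta(x)$ and $\sigma^2$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\Phi(x)=\frac12\norm{x-x^*}^2$, which is $1$-smooth. By \eqref{eq:qc} and \eqref{eq:ws},
\begin{equation}\label{eq:gd}
\Phi(x-\gamma\nabla f(x))=\Phi(x)-\gamma\ip{\nabla f(x),x-x^*}+\tfrac{\gamma^2}2\norm{\nabla f(x)}^2\le\Phi(x)-\gamma(\zeta-\gamma L)\Delta(x).
\end{equation}
Lemma~\ref{lem:compare}, applied conditionally on $x^t$, therefore gives
\[
\E{\Phi(x^{t+1})}+\gamma_t(\zeta-\gamma_tK)\,\E{\Delta(x^t)}\le\E{\Phi(x^t)}+\gamma_t^2\sigma^2.
\]
All terms are nonnegative, and hence finite by induction. Replace $\E{\Delta(x^t)}$ by its minimum over $t<k$ and sum over $t<k$. Since $\Phi(x^0)=r_0/2$ and $\Phi(x^k)\ge0$, this gives \eqref{eq:main}.

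\paragraph{The three step-size rules.}
\begin{enumerate}
\item Substitute $\gamma_t=\zeta/(2K)$ in \eqref{eq:main}.
\item If $T\ge4$, then $\gamma_tK\le\zeta/2$. The denominator of \eqref{eq:main} is then at least $\zeta\gamma\sqrt T/2$, and the numerator is $r_0/2+\gamma^2\sigma^2$. If $T\le3$, smoothness at $x^*$ and $\gamma L\le1$ give $\Delta(x^0)\le Lr_0/2\le r_0/(2\gamma)\le r_0/(\zeta\gamma\sqrt T)$.
\item Use $\sum_{j=1}^kj^{-1/2}\ge2(\sqrt k-1)$ and $\sum_{j=1}^kj^{-1}\le1+\log k$ in \eqref{eq:main}.\qed
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:large}}

Let $\Phi(x)=\frac12\norm{x-x^*}^2+\gamma\Delta(x)$. Since $\gamma L\le1$, this function is $2$-smooth and $\Phi(x^0)\le r_0$. By \eqref{eq:smooth}, a gradient step lowers $\gamma\Delta$ by at least $\frac{\gamma^2}2\norm{\nabla f(x)}^2$. This cancels the last term of the expansion in \eqref{eq:gd}, so \eqref{eq:qc} gives $\Phi(x-\gamma\nabla f(x))\le\Phi(x)-\gamma\zeta\Delta(x)$. By Lemma~\ref{lem:compare} and $4\rho\gamma\le\zeta/2$,
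\[
\E{\Phi(x^{t+1})}+\tfrac{\gamma\zeta}{2}\,\E{\Delta(x^t)}\le\E{\Phi(x^t)}+2\gamma^2\sigma^2.
\]
Sum over $t<k$.\qed

\subsection{Proof of Lemma~\ref{lem:sps}}

Each $\E{v_i/L_v}$ is finite by the choice of $L_v$, and positive because $\E{v_i}=1$. Apply \eqref{eq:ws} to $f_v$, then linearity of expectation, then $f_i(x)\ge f_i(x^*)$:
\[
\E{\frac{\Delta_v(x)^2}{\norm{\nabla f_v(x)}^2}}\ge\E{\frac{\Delta_v(x)}{2L_v}}=\frac1{2n}\sum_{i=1}^n\E{\frac{v_i}{L_v}}\left(f_i(x)-f_i(x^*)\right)\ge\frac{\Delta(x)}{2\cL_{\max}}.
\]
Here a positive number divided by zero is read as $+\infty$. For $b$-minibatch sampling,
\[
\E{v_i/L_v}=\frac nb\binom nb^{-1}\sum_{B\ni i}L_B^{-1}=\binom{n-1}{b-1}^{-1}\sum_{B\ni i}L_B^{-1},
\]
which gives the stated formula.\qed

\subsection{Proof of Theorem~\ref{thm:sps}}

Since $v\ge0$, the function $f_v$ satisfies \eqref{eq:qc}. In particular $\nabla f_v(x)=0$ forces $\Delta_v(x)=0$, so \eqref{eq:sps} is well defined. Expanding the square and using \eqref{eq:qc} and \eqref{eq:sps},
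\[
\norm{x^{t+1}-x^*}^2\le\norm{x^t-x^*}^2-\frac{2c\zeta-1}{c^2}\cdot\frac{\Delta_v(x^t)^2}{\norm{\nabla f_v(x^t)}^2}.
\]
Take expectations, apply \eqref{eq:lmax} conditionally on $x^t$, and sum over $t<k$. The result is $\frac{2c\zeta-1}{2c^2\cL_{\max}}\sum_{t<k}\E{\Delta(x^t)}\le r_0$.\qed

\subsection{Proof of Theorem~\ref{thm:pl}}

Both PL theorems are trivial if $f$ is constant. Otherwise the PL condition and \eqref{eq:ws} give $\mu\le L$, so $\bar\gamma\mu\le\bar\gamma L\le1$. For $0<\gamma\le\bar\gamma$, smoothness and the PL condition give
\[
\Delta(x-\gamma\nabla f(x))\le\Delta(x)-\gamma\left(1-\tfrac{\gamma L}2\right)\norm{\nabla f(x)}^2\le(1-2\gamma\mu+\gamma^2L\mu)\,\Delta(x).
\]
Apply Lemma~\ref{lem:compare} with $\Phi=\Delta$ and $M=L$, and use $\gamma L(\mu+2\rho)\le\mu$. Writing $D_k:=\E{\Delta(x^k)}$, we obtain
\begin{equation}\label{eq:plrec}
D_{k+1}\le(1-\gamma_k\mu)D_k+L\gamma_k^2\sigma^2\qquad\text{whenever }0<\gamma_k\le\bar\gamma.
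\end{equation}
For constant $\gamma$, the first claim follows by induction. The stated choices of $\gamma$ and $k$ make each of its two terms at most $\epsilon/2$, because $1-\gamma\mu\le e^{-\gamma\mu}$.\qed

\subsection{Proof of Theorem~\ref{thm:switch}}

As above we may assume $\bar\gamma\mu\le1$, that is, $k^*\ge2$. With $N:=L\sigma^2/\mu^2$, the claim reads
\[
k^2D_k\le(k^*/e)^2D_0+4Nk.
\]
If $k\le\lceil k^*\rceil+1$, then $x^k$ was computed with constant steps, and Theorem~\ref{thm:pl} gives $D_k\le e^{-2k/k^*}D_0+2N/k^*$. The claim follows from $ke^{-k/k^*}\le k^*/e$ and $k\le k^*+2\le2k^*$.

If $k\ge\lceil k^*\rceil+1$, then $\gamma_k\le\frac{2}{\mu(k+1)}\le\bar\gamma$ and $1-\gamma_k\mu=k^2/(k+1)^2$. Hence \eqref{eq:plrec} gives $(k+1)^2D_{k+1}\le k^2D_k+4N$, which carries the claim from $k$ to $k+1$.\qed

\end{document}
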